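# Dynamic eigenvalues without eigenvectors: a min–max principle and a Weyl inequality for slowly rotating frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic principal component analysis each eigenvalue follows its own moving eigenvector. The resulting curves may cross, and components are ranked by their norms. The usual way to find the curves is to match estimated eigenvectors across time, which requires eigengaps. We show that the curves can be recovered even when the eigenvectors cannot. Suppose that a $d$-dimensional eigen-frame turns by less than $\pi/4$ in total, in operator norm, over $m$ time points. Then arbitrary eigenvalue curves obey a Courant–Fischer principle in which medians replace means. Given a fixed margin below $\pi/4$, they also obey a Weyl inequality with one permutation for all times and a factor $\min\{m,\log(ed)\}$. The angle $\pi/4$ is sharp. Under the same margin, for $n\ge d$ Gaussian subjects with bounded eigenvalues, the minimax error of the worst curve is $\sqrt{d/n}$ up to this factor. For fixed $m$ and $n\le d$, the minimax average error is $\log(ed/n)/\log d$ up to a factor $\log\log d$, so consistency is possible exactly when $n=d^{1-o(1)}$. Frames that turn further are covered when curves that are close on a time window are close everywhere.

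*Keywords:* Eigenvalue crossing; global ordering; minimax rate; spectral variation; spectrum estimation

## 1. Introduction

In ordinary principal component analysis, eigenvalues are much easier to estimate than eigenvectors. The Courant–Fischer principle defines them without reference to a basis. Weyl's inequality shows that they are stable in every dimension, however small the gaps between them. Their distribution can even be estimated from fewer samples than dimensions (Kong and Valiant, 2017). A scree plot therefore remains meaningful when the loadings are not.

For longitudinal data, Shao and Yao (2025) proposed to let each eigenvalue follow a smoothly moving eigenvector, and to rank components by the $L^p$ norms of the resulting curves. The curves may jump and cross, which distinguishes this framework from the pointwise ordering of Hu and Yao (2024). The labels that join eigenvalues into curves now come from the eigenvectors. Accordingly, Shao and Yao estimate and align the eigen-frames first and then read off the curves. Their theory takes the dimension as fixed and the eigenvalues as separated at every observed time. It leaves open whether the global ordering has the stability of eigenvalues or the instability of eigenvectors.

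We show that it has essentially the stability of eigenvalues, provided the frame turns by less than $\pi/4$ in total, with a fixed margin. No gap, smoothness or bound on the number of crossings is imposed on the curves. At the angle $\pi/4$ they cease to be identifiable. For frames that turn further, the results apply on short windows, which can be joined unless distinct curves nearly coincide on an overlap.

Several lines of work are related. Motta, Wu and Pourahmadi (2023) and Chen et al. (2024) repair the signs or the order of estimated time-varying eigenvectors. Parusiński and Rainer (2026) study the stability of spectra along matrix paths, with eigenvalues that are sorted or left unordered at each time. When the frame is constant, the covariance matrices commute and our curves are their joint eigenvalues. The perturbation theory of that case goes back to Bhatia, Davis and McIntosh (1983) and McIntosh, Pryde and Ricker (1988). For a single covariance matrix, high-dimensional spectrum estimation was developed by El Karoui (2008) and Kong and Valiant (2017), the latter building on Li, Nguyen and Woodruff (2014). Our contribution concerns the moving frame. The commutators are then of constant size, so treating the matrices as nearly commuting leaves an error that does not vanish with the noise.

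Our main device is a sequence of measurements in the sense of quantum probability (Davies and Lewis, 1970), analysed by a hybrid argument in the style of Bennett et al. (1997). We combine it with the marriage-theorem argument of Bhatia, Davis and McIntosh (1983) and the forward–backward martingale decomposition of Lyons and Zheng (1988) and Naor et al. (2006). Other borrowed tools are credited where they are used.

The argument has three steps. First, we attach to each unit vector a random sequence of eigenvalues, called its record, whose law depends only on the covariance matrices. Medians of the record give an exact min–max formula for the curves. Second, we show that a blurred record is stable under perturbation. This gives a Weyl inequality and, under fourth moments, root-$n$ estimation of all curves at once. Third, we approximate the record by polynomials in the covariance matrices. For Gaussian data with bounded eigenvalues on a fixed grid, this gives consistency on average over the curves with $d^{1-o(1)}$ subjects.

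## 2. Model and motivation

### 2.1. Model setup

We observe independent copies $X_1,\ldots,X_n$ of a centered process $X$ in $\mathbb R^d$ at times $t_1<\cdots<t_m$ in $[0,1]$. Dependence across time is unrestricted. Put $\Sigma_j=E\{X(t_j)X(t_j)^T\}$ and $\Sigma=(\Sigma_1,\ldots,\Sigma_m)$.

A *decomposition* $(P,\Lambda)$ of a sequence of real symmetric matrices consists of orthogonal matrices $P_j=(e_1(t_j),\ldots,e_d(t_j))$ and *curves* $\lambda_1,\ldots,\lambda_d\in\mathbb R^m$ such that
$$
\Sigma_j=\sum_{k=1}^d\lambda_k(t_j)\,e_k(t_j)e_k(t_j)^T,\qquad 1\le j\le m.
$$
Write $|\cdot|$ for the Euclidean or Hilbert norm, $\|\cdot\|$ for the operator norm, and $\|f\|_p=(m^{-1}\sum_j|f(t_j)|^p)^{1/p}$ for the norm of a curve. The *length* of the frame is
$$
\ell(P)=\sum_{j=1}^{m-1}2\arcsin\big(\|P_{j+1}-P_j\|/2\big).
$$
Each summand is the largest rotation angle between consecutive frames. For a smooth frame, $\ell(P)\le\int_0^1\|P'(t)\|\,dt$. A bound on $\ell(P)$ allows all $d$ eigenvectors to move simultaneously.

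We compare covariance sequences by
$$
\delta(\Sigma,\tilde\Sigma)=\Big(\frac1m\sum_{j=1}^m\|\Sigma_j-\tilde\Sigma_j\|^2\Big)^{1/2},
$$
and collections of curves by
$$
D_\infty(\Lambda,\tilde\Lambda)=\min_\sigma\max_k\|\lambda_k-\tilde\lambda_{\sigma(k)}\|_2,\qquad
D_1(\Lambda,\tilde\Lambda)=\min_\sigma\frac1d\sum_k\|\lambda_k-\tilde\lambda_{\sigma(k)}\|_2 .
$$
The permutation $\sigma$ is the same at all times, so both losses penalize joining eigenvalues incorrectly.

For $F:\mathbb R^m\to\mathbb R$, let $F_{(k)}$ be the $k$th largest of $F(\lambda_1),\ldots,F(\lambda_d)$. The choice $F=\|\cdot\|_p$ gives the global ordering. Throughout,
$$
\gamma=\min\{m,\log(ed)\}.
$$
The letters $c,C$ denote positive absolute constants, and a subscript indicates what a constant may depend on.

### 2.2. Motivation and reformulation

Applying Weyl's inequality at each time gives $m$ unrelated permutations. Matching sample eigenvectors need not reconcile them. If $d$ eigenvalues fill an interval, noise of size $\delta$ can mix about $\delta d$ eigenvectors, and crossings change which ones are mixed. We therefore use a link between times that does not involve choosing eigenvectors.

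A *probe* is a complex function $K(y,\lambda)$, with $y$ in a measure space $(\mathcal Y,\nu)$, such that $\int|K(y,\lambda)|^2\nu(dy)=1$ for each eigenvalue $\lambda$ under consideration. Using the functional calculus, define for $y\in\mathcal Y^m$ and measurable $B\subset\mathcal Y^m$
$$
K_y=K(y_m,\Sigma_m)\cdots K(y_1,\Sigma_1),\qquad M(B)=\int_BK_y^*K_y\,\nu^m(dy).
$$
Integrating over $y_m,\ldots,y_1$ in turn gives $M(\mathcal Y^m)=I$. Hence each unit vector $x$ defines a probability measure
$$
Q_x(B)=x^*M(B)x,
$$
which we call the law of the *record* started at $x$. It depends on $\Sigma$ alone.

Two probes are basic.

- The *sharp probe* is $K(y,\lambda)=1\{y=\lambda\}$, with counting measure on the set of eigenvalues. At each time it selects an eigenspace with probability equal to the squared length of the projection of the current vector. It reports the eigenvalue and continues from the normalized projection.
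- The *Gaussian probe* of width $s$ is $K(y,\lambda)=(2\pi s^2)^{-1/4}\exp\{-(y-\lambda)^2/(4s^2)\}$, with Lebesgue measure. It reports eigenvalues with $N(0,s^2)$ errors.

If the frame is constant, the sharp record is always one of the curves. If the frame moves, the record may jump between curves, and averages of it are biased. Lemma 1 shows, however, that a record started in the span of some eigenvectors equals one of their curves with probability at least $\cos^2\ell(P)$, as long as $\ell(P)\le\pi/2$. For $\ell(P)<\pi/4$ this is a strict majority, which a median detects exactly.

## 3. Dynamic eigenvalue estimation

### 3.1. Fitting a short frame

Let $\hat\Sigma_j$ be any symmetric estimates, for example the sample covariance matrices, and put $\hat\delta=\delta(\hat\Sigma,\Sigma)$. Writing $\Sigma(P',\Lambda')$ for the sequence generated by a decomposition, define
$$
(\hat P,\hat\Lambda)\in\arg\min\big\{\delta\big(\hat\Sigma,\Sigma(P',\Lambda')\big):\ \ell(P')\le\pi/4\big\}. \tag{1}
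$$
A minimizer exists because the frames range over a compact set and the criterion is coercive in the curves. We take any measurable selection. There is no tuning parameter.

### 3.2. Ranking by medians

The ordered values $F_{(k)}$ can be estimated without solving (1). Let $\hat M$ be constructed from $\hat\Sigma$ with the Gaussian probe. For measurable $F$, set
$$
\hat F_{(k)}=\sup\big\{u:\ \text{the $k$th largest eigenvalue of }\hat M(\{F\ge u\})\text{ exceeds }1/2\big\}. \tag{2}
$$
The following Monte Carlo version costs $O(md^3)$ arithmetic operations per repetition.

> **Algorithm 1.** Input: $\hat\Sigma$, a function $F$, a width $s$ and a number $R$ of repetitions.
>
> 1. Draw $x$ uniformly from the coordinate basis.
> 2. For $j=1,\ldots,m$, draw $Y_j$ from the Gaussian mixture density $|K(y,\hat\Sigma_j)x|^2$, and replace $x$ by $K(Y_j,\hat\Sigma_j)x$ normalized to unit length.
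> 3. Store $F(Y)$ and $W=d\,K_Y^*K_Y/\mathrm{tr}(K_Y^*K_Y)$, with $K_Y$ computed from $\hat\Sigma$.
> 4. Repeat steps 1–3 independently $R$ times. Return (2) with $\hat M(B)$ replaced by the average of $W1\{Y\in B\}$.

### 3.3. Fewer subjects than dimensions

When $n\le d$, the error $\hat\delta$ is generally not small. We then work with the mixed moments
$$
\mu_w=d^{-1}\mathrm{tr}(\Sigma_{w_1}\cdots\Sigma_{w_h}),\qquad w\in\{1,\ldots,m\}^h,
$$
and write $|w|=h$. Let $\hat\mu_w$ be the average, over all sequences of distinct subjects $i_1,\ldots,i_h$, of
$$
d^{-1}\,\mathrm{tr}\prod_{a=1}^hX_{i_a}(t_{w_a})X_{i_a}(t_{w_a})^T .
$$
This is the unbiased cycle statistic of Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017), taken across several times.

Given $\eta>0$, put $q=\lfloor\log d/\log(100md/n)\rfloor$. Let $\check\Lambda$ be the curves of a minimizer of
$$
\max_{1\le|w|\le q}\big|\hat\mu_w-\mu_w(P',\Lambda')\big| \tag{3}
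$$
over decompositions with curves in $[0,1]^m$ and $\ell(P')\le\pi/4-\eta$. If $q\le2$, take any curves in $[0,1]^m$.

Problems (1) and (3) are nonconvex, and we make no claim that they can be solved efficiently.

## 4. Theoretical properties

The first result defines the global eigenvalues from $\Sigma$ alone. For the sharp probe, put $\mathrm{med}_xF=\sup\{u:Q_x(F\ge u)>1/2\}$.

**Theorem 1 (min–max principle).** *Suppose that $\Sigma$ has a decomposition with $\ell(P)<\pi/4$. For every $F:\mathbb R^m\to\mathbb R$ and every $k$,*
$$
F_{(k)}=\max_{\dim\mathcal V=k}\ \min_{x\in\mathcal V,\ |x|=1}\ \mathrm{med}_xF .
$$
*In particular, all decompositions of length less than $\pi/4$ have the same curves, counted with multiplicity.*

For $m=1$, the Rayleigh quotient $x^T\Sigma_1x$ is the mean of the record. Theorem 1 is thus the Courant–Fischer principle with the mean replaced by a median. Its quantitative counterpart is our main result.

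**Theorem 2 (Weyl inequality).** *Let $(P,\Lambda)$ and $(\tilde P,\tilde\Lambda)$ be decompositions of $\Sigma$ and $\tilde\Sigma$ with $\ell(P)+\ell(\tilde P)\le\pi/2-\eta$, where $\eta>0$. Then*
$$
D_\infty(\Lambda,\tilde\Lambda)\le101\,\eta^{-2}\,\gamma\,\delta(\Sigma,\tilde\Sigma).
$$

The eigenvalues are arbitrary, and the two frames need not be close to each other at any time. The factor $\gamma$ is bounded if either $m$ or $d$ is bounded. We do not claim that its order is optimal. Both angle thresholds are sharp by Example 1 below.

For the statistical results we use the following conditions.

**Assumption 1.** The sequence $\Sigma$ has a decomposition with $\ell(P)\le\pi/4-\eta$, where $0<\eta\le\pi/4$.

**Assumption 2.** The vector $(X(t_1),\ldots,X(t_m))$ is jointly Gaussian, and $\|\Sigma_j\|\le1$ for all $j$.

Let $\mathcal R_\infty$ and $\mathcal R_1$ be the minimax expected values of $D_\infty$ and $D_1$ over the laws satisfying both assumptions. The target is well defined by Theorem 1.

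**Theorem 3.** *Under Assumption 1, the estimator (1) satisfies*
$$
D_\infty(\hat\Lambda,\Lambda)\le202\,\eta^{-2}\gamma\,\hat\delta .
$$
*For the sample covariance matrices, $E\hat\delta^2\le n^{-1}\max_jE|X(t_j)|^4$. Moreover, for $n\ge d$,*
$$
c\sqrt{d/n}\ \le\ \mathcal R_\infty\ \le\ C\eta^{-2}\gamma\sqrt{d/n}.
$$

In fixed dimension, Assumption 1 and bounded fourth moments therefore give the rate $n^{-1/2}$, uniformly over grids and over patterns of ties and crossings. For $1\le p\le2$, the same bound applies to all ordered $L^p$ norms. Any two components whose norms differ by more than twice this bound are ranked correctly.

The fitted frame need not converge, since the true frame need not be identifiable. Its columns are nevertheless approximate eigenvectors for the correct curves. After relabelling, the triangle inequality gives, for every $k$,
$$
\Big(\frac1m\sum_j\big|\Sigma_j\hat e_k(t_j)-\lambda_k(t_j)\hat e_k(t_j)\big|^2\Big)^{1/2}\le2\hat\delta+D_\infty(\hat\Lambda,\Lambda).
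$$

The ordered norms can also be estimated in polynomial time. Below, $Z$ is a standard Gaussian vector in $\mathbb R^m$.

**Proposition 1.** *Suppose that Assumption 1 holds and $\hat\delta\le\delta_0$, where $\delta_0>0$. Put $s=8\sqrt{\gamma m}\,\delta_0/\eta$. Let $r$ satisfy*
$$
\mathrm{pr}\{|F(\lambda_k+sZ)-F(\lambda_k)|>r\}\le\sin^2(\eta/4)\quad\text{for all }k.
$$
*Then $\max_k|\hat F_{(k)}-F_{(k)}|\le r$. The output of Algorithm 1 satisfies the same bound with probability at least $1-\alpha$, given the data, if $R\ge C\eta^{-2}d\log(2d/\alpha)$.*

For the time average $F(f)=m^{-1}\sum_jf(t_j)$, which is the $L^1$ norm of a nonnegative curve, Chebyshev's inequality allows $r=C\eta^{-2}\sqrt\gamma\,\delta_0$. For $F=\|\cdot\|_p$ with $1\le p<\infty$, Markov's inequality allows $r=C\eta^{-3}\sqrt{p\gamma m}\,\delta_0$.

We next consider $n\le d$.

**Theorem 4.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $1\le n\le d$, and put*
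$$
\rho=\frac{m\log(emd/n)}{\log d},\qquad b=\min\Big\{1,\sqrt{\frac d{mn}}\Big\}.
$$
*Then*
$$
c\,b\min\Big\{1,\frac{m\log\{e+d/(mn)\}}{\log d}\Big\}\ \le\ \mathcal R_1\ \le\ C_\eta\,\rho\log(2+1/\rho),
$$
*and the estimator (3) attains the upper bound.*

For fixed $m$ and $\eta$, the risk is of order $\log(ed/n)/\log d$ up to a factor $\log\log d$. It tends to zero if and only if $n=d^{1-o(1)}$. This is the sample size at which Kong and Valiant (2017) estimate a single spectrum, so the labels cost nothing in the exponent.

For growing $m$ with $n\le d/m^2$, the two bounds and the trivial bound $\mathcal R_1\le1$ show that the risk is $\min(1,\rho)$ up to the same factor $\log\log d$. We have not determined whether that factor is needed.

The next result shows why matching eigenvectors is not an option in this regime.

**Proposition 2.** *Fix any curves with values in $[1/2,1]$. Let the frame be constant in time and Haar distributed. Given the frame, let the observations be Gaussian and independent across time. Then any estimated unit vectors $\hat e_1,\ldots,\hat e_d$ satisfy*
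$$
E\max_\sigma\frac1d\sum_k|\langle\hat e_k,e_{\sigma(k)}\rangle|\le\Big(\frac{6\{mn+\log(2d)\}}d\Big)^{1/2}.
$$

For example, take $m$ fixed and $n=\lfloor d/\log d\rfloor$. The labelled curves are consistently estimable in $D_1$, while the average overlap of any estimated frame with the true frame tends to zero.

Finally, we allow the frame to turn by any amount. Cover the grid by windows $I_1,\ldots,I_J$ of consecutive indices, ordered from left to right. Adjacent windows must overlap, and each index must lie in at most two windows. Write $\|f\|_{2,I}^2=m^{-1}\sum_{j\in I}f(t_j)^2$, and put
$$
\omega(r)=\max\big\{\|\lambda_k-\lambda_l\|_2:\ \|\lambda_k-\lambda_l\|_{2,I_a\cap I_{a+1}}\le r\text{ for some }a\big\}.
$$

**Corollary 1.** *Suppose that $J\ge2$ and the true frame has length at most $\pi/4-\eta$ on each window. In (1), impose the bound $\pi/4$ on each window instead of on the whole grid. Then, with $r=202\eta^{-2}\gamma\hat\delta$,*
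$$
D_\infty(\hat\Lambda,\Lambda)\le\sqrt2\,r+(J-1)\,\omega(2r).
$$

If $\|P'(t)\|\le L$ and the grid is fine, one can take $J=O(1+L)$ with $\eta=\pi/8$. The last term vanishes for small $r$ whenever distinct curves differ somewhere on each overlap. This includes pointwise separated eigenvalues, as in Shao and Yao (2025), and it permits isolated crossings.

As another example, let the curves lie in a fixed finite-dimensional space of piecewise continuous functions, no nonzero member of which vanishes almost everywhere on an interval. For windows that overlap on fixed time intervals and fine equispaced grids, equivalence of norms gives $\omega(r)\le C'r$, with $C'$ depending only on the space and the windows. The estimator does not need to know the space.

**Corollary 2.** *Let $\mathcal K\subset C[0,1]$ be a known compact set of $[0,1]$-valued functions, no two of which agree on an interval. Suppose that the curves belong to $\mathcal K$, that $\|P'(t)\|\le L$ for a known $L$, and that Assumption 2 holds. If $d\to\infty$, the grid becomes dense in $[0,1]$ and $\liminf\log n/\log d\ge1$, then some estimator has $ED_1\to0$ uniformly over this class.*

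## 5. Illustration of eigenvalue patterns

Three exact examples explain the conditions on the frame.

**Example 1 (the threshold).** Let $d=m=2$, let $R_\theta$ be the rotation by $\theta$, and take $\Sigma_1=\mathrm{diag}(1,0)$ and $\Sigma_2=R_\theta\Sigma_1R_\theta^T$. The frame $(I,R_\theta)$ has curves $(1,1)$ and $(0,0)$. The sharp record started at the first coordinate vector is $(1,1)$ with probability $\cos^2\theta$, and $(1,0)$ otherwise.

At $\theta=\pi/4$, the frame $(I,R_{-\pi/4})$ gives a second decomposition, with curves $(1,0)$ and $(0,1)$. Both frames have length $\pi/4$. Thus Theorem 1 fails at $\pi/4$, and Theorem 2 fails at $\eta=0$ for any finite constant.

**Example 2 (the norm).** Let $d=2N$, and let $\Pi$ project onto the first $N$ coordinates. Let $x$ and $y$ be the normalized indicator vectors of the first and last $N$ coordinates. Take $\Sigma_1=\Pi$ and $\Sigma_2=\Pi-xx^T+yy^T$.

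A quarter turn from $x$ to $y$ moves each coordinate vector by only $\sqrt{2/N}$. It gives a decomposition whose curves are all $(1,1)$ or $(0,0)$. A constant eigen-frame containing $x$ and $y$ gives another, which includes $(1,0)$ and $(0,1)$. Bounds on the motion of individual eigenvectors therefore cannot replace the operator norm in $\ell(P)$.

**Example 3 (curves that stick together).** Suppose that $\lambda_1=\lambda_2$ on a time interval. During that interval, rotate $e_1$ and $e_2$ smoothly by $\pi/2$ within their span. The covariance is unchanged, but the two curves exchange their continuations. Hence, once the speed bound leaves room for this extra turn, some condition on the curves is necessary in Corollaries 1 and 2.

## Appendix A: Geometry of the record

For unit vectors in a complex Hilbert space, let
$$
\angle(v,w)=\arccos\mathrm{Re}\langle v,w\rangle=2\arcsin(|v-w|/2).
$$
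This is the geodesic metric of the sphere. It is preserved by linear isometries, and $\angle(v,w)\le(\pi/2)|v-w|$.

Put $\Theta(p)=\arcsin\sqrt p$. Then $\Theta(p)+\Theta(1-p)=\pi/2$ and $\Theta(p)\le(\pi/2)\sqrt p$.

Suppose that $v,w\in L^2(\nu^m;\mathbb C^d)$ are unit vectors whose squared norms on $B$ are $p$ and $p'$. The Cauchy–Schwarz inequality on $B$ and on $B^c$ gives $\mathrm{Re}\langle v,w\rangle\le\cos\{\Theta(p)-\Theta(p')\}$. Thus
$$
|\Theta(p)-\Theta(p')|\le\angle(v,w). \tag{4}
$$

The map $V:x\mapsto(K_yx)_y$ is an isometry into $L^2(\nu^m;\mathbb C^d)$, and $|K_yx|^2$ is the density of $Q_x$. For a curve $f$, let $H_f$ be the law with density $\prod_j|K(y_j,f(t_j))|^2$. It is the point mass at $f$ for the sharp probe, and the law of $f+sZ$ for the Gaussian probe.

**Lemma 1.** *Consider any probe and any decomposition. Let $x$ be a unit vector in the span of $\{e_k(t_1):k\in S\}$. If $H_{\lambda_k}(B)\le p\le1$ for all $k\in S$, then*
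$$
\Theta\{Q_x(B)\}\le\Theta(p)+\ell(P).
$$

*Proof.* Put $G_j(y_j)=\mathrm{diag}_k\{K(y_j,\lambda_k(t_j))\}$ and $R_j=P_{j+1}^TP_j$. Then
$$
K_y=P_mG_m(y_m)R_{m-1}G_{m-1}(y_{m-1})\cdots R_1G_1(y_1)P_1^T .
$$
Replace the matrices $R_j$ by $I$, one at a time. Just before and after the $j$th replacement, the images of $x$ have the form $\mathcal WR_jz$ and $\mathcal Wz$. Here $z$ is a unit vector in $L^2(\nu^j;\mathbb C^d)$, and $\mathcal W$ is an isometry into $L^2(\nu^m;\mathbb C^d)$. Since $|R_jz-z|\le\|P_{j+1}-P_j\|$, the angle between the two images is at most the $j$th summand of $\ell(P)$.

After all replacements, the image is
$$
v(y)=\sum_{k\in S}\{e_k(t_1)^Tx\}\prod_jK(y_j,\lambda_k(t_j))\,e_k(t_m).
$$
We have $\angle(Vx,v)\le\ell(P)$. Moreover, $|v(y)|^2$ is the density of a mixture of the laws $H_{\lambda_k}$, $k\in S$. The claim follows from (4). □

**Lemma 2.** *Let $Q_x$ and $\tilde Q_x$ be the record laws of any two symmetric sequences $\Sigma$ and $\tilde\Sigma$ under the Gaussian probe of width $s$. For every unit $x$ and every $B$,*
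$$
|\Theta\{Q_x(B)\}-\Theta\{\tilde Q_x(B)\}|\le2\sqrt{\gamma m}\;\delta(\Sigma,\tilde\Sigma)/s .
$$

*Proof.* Write $\delta=\delta(\Sigma,\tilde\Sigma)$ and $K(y,\lambda)=g(y-\lambda)$. The unitary Fourier transform in $y$ sends $K(y,\Sigma_j)$ to $\hat g(\xi)e^{i\xi\Sigma_j}$. Here $|\hat g|^2$ is the $N(0,v^2)$ density with $v=1/(2s)$. By Plancherel's theorem,
$$
|Vx-\tilde Vx|^2\le E\|U-\tilde U\|^2,\qquad U=e^{i\xi_m\Sigma_m}\cdots e^{i\xi_1\Sigma_1},
$$
where the $\xi_j$ are independent $N(0,v^2)$ and $\tilde U$ is formed from $\tilde\Sigma$ with the same $\xi_j$.

Telescoping gives $\|U-\tilde U\|\le\sum_j|\xi_j|\,\|\Sigma_j-\tilde\Sigma_j\|$. Hence
$$
E\|U-\tilde U\|^2\le m\cdot v^2m\delta^2. \tag{5}
$$

For a second bound, split each $\xi_j$ into $N$ independent $N(0,v^2/N)$ summands. List these in time order as $\zeta_1,\ldots,\zeta_{mN}$. Let $A_a$ and $\tilde A_a$ be the matrices attached to $\zeta_a$, and put $\Delta_a=\tilde A_a-A_a$. Define $U_0=I$ and $U_a=e^{i\zeta_aA_a}U_{a-1}$, and define $\tilde U_a$ likewise.

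The derivative of $e^{-izA}e^{iz\tilde A}$ is $ie^{-izA}(\tilde A-A)e^{iz\tilde A}$. The trapezoidal rule therefore gives
$$
U_a^*\tilde U_a-U_{a-1}^*\tilde U_{a-1}=\frac{i\zeta_a}2\big(U_{a-1}^*\Delta_a\tilde U_{a-1}+U_a^*\Delta_a\tilde U_a\big)+O(|\zeta_a|^3),
$$
with a constant that does not depend on $N$. Summing over $a$, we obtain $U^*\tilde U-I=\frac i2(S_1+S_2)$ up to a remainder of root mean square $O(N^{-1/2})$, where
$$
S_1=\sum_a\zeta_aU_{a-1}^*\Delta_a\tilde U_{a-1},\qquad
US_2\tilde U^*=\sum_a\zeta_a(UU_a^*)\Delta_a(\tilde U\tilde U_a^*)^* .
$$
In the first sum, the coefficient of $\zeta_a$ depends only on earlier variables. In the second, it depends only on later variables.

For Schatten norms with $p\ge2$, Ball, Carlen and Lieb (1994) proved
$$
\tfrac12\big(\|A+A'\|_{S_p}^2+\|A-A'\|_{S_p}^2\big)\le\|A\|_{S_p}^2+(p-1)\|A'\|_{S_p}^2 .
$$
Since the $\zeta_a$ are independent and symmetric, we can apply this term by term, forwards for the first sum and backwards for the second. Unitary invariance then gives, for $l=1,2$,
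$$
E\|S_l\|^2\le(p-1)\sum_aE\zeta_a^2\,\|\Delta_a\|_{S_p}^2\le(p-1)d^{2/p}v^2m\delta^2 .
$$
Take $p=2\log(ed)$ and let $N\to\infty$. As $\|U-\tilde U\|=\|U^*\tilde U-I\|$, this yields
$$
E\|U-\tilde U\|^2\le2e\log(ed)\cdot v^2m\delta^2. \tag{6}
$$
By (5) and (6), $\angle(Vx,\tilde Vx)\le(\pi/2)\sqrt{2e\gamma m}\,\delta/(2s)\le2\sqrt{\gamma m}\,\delta/s$. Now apply (4). □

## Appendix B: Proofs of the main results

**Proof of Theorem 1.** Label the curves so that $F(\lambda_k)=F_{(k)}$. For unit $x$ in the span of $e_1(t_1),\ldots,e_k(t_1)$, Lemma 1 with $p=0$ gives $Q_x(F<F_{(k)})\le\sin^2\ell(P)<1/2$. Thus $\mathrm{med}_xF\ge F_{(k)}$.

Conversely, every $k$-dimensional subspace contains a unit vector $x$ in the span of $e_k(t_1),\ldots,e_d(t_1)$. For this vector, $Q_x(F>F_{(k)})<1/2$, so $\mathrm{med}_xF\le F_{(k)}$.

Taking $F$ to be the indicator of a single curve proves the last assertion. □

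**Proof of Theorem 2.** Fix any $\delta>\delta(\Sigma,\tilde\Sigma)$, and put $r=101\eta^{-2}\gamma\delta$. Suppose that no permutation matches the curves within $r$. By Hall's marriage theorem, there are index sets $S$ and $\tilde S$ with $|S|+|\tilde S|>d$ such that
$$
\|\lambda_k-\tilde\lambda_l\|_2>r\qquad(k\in S,\ l\in\tilde S).
$$
The spans of $\{e_k(t_1):k\in S\}$ and $\{\tilde e_l(t_1):l\in\tilde S\}$ then share a unit vector $x$.

Use the Gaussian probe with $s=4\sqrt{\gamma m}\,\delta/\eta$. Let $B$ be the set of $y$ that are at least as close to $\{\tilde\lambda_l:l\in\tilde S\}$ as to $\{\lambda_k:k\in S\}$.

Fix $k\in S$, and let $u_l$ be the Euclidean unit vector from $\lambda_k$ towards $\tilde\lambda_l$. If $\lambda_k+sZ\in B$, then $s\langle Z,u_l\rangle>\sqrt m\,r/2$ for some $l\in\tilde S$. We have
$$
E\max_l\langle Z,u_l\rangle^2\le\min\{m,\ 4\log(\sqrt2\,d)\}\le4\gamma,
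$$
where the logarithmic bound follows from Jensen's inequality and $Ee^{\langle Z,u_l\rangle^2/4}=\sqrt2$. Markov's inequality gives $H_{\lambda_k}(B)\le16\gamma s^2/(mr^2)$. Therefore
$$
\Theta\{H_{\lambda_k}(B)\}\le\frac{2\pi\sqrt\gamma\,s}{\sqrt m\,r}=\frac{8\pi}{101}\,\eta<\frac\eta4 .
$$
The same argument bounds $\Theta\{H_{\tilde\lambda_l}(B^c)\}$ for $l\in\tilde S$.

Applying Lemma 2 and then Lemma 1 to each decomposition,
$$
\begin{aligned}
\frac\pi2&=\Theta\{Q_x(B)\}+\Theta\{Q_x(B^c)\}\\
&\le\Theta\{Q_x(B)\}+\Theta\{\tilde Q_x(B^c)\}+\frac\eta2\\
&<\ell(P)+\ell(\tilde P)+\eta\le\frac\pi2 .
\end{aligned}
$$
This is a contradiction. Letting $\delta$ decrease to $\delta(\Sigma,\tilde\Sigma)$ completes the proof. □

**Proof of Theorem 3.** The true decomposition is feasible in (1), so the fitted sequence is within $2\hat\delta$ of $\Sigma$. The two lengths add up to at most $\pi/2-\eta$, and Theorem 2 gives the first claim. Bounding the operator norm by the Frobenius norm gives the second.

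For Gaussian data with $\|\Sigma_j\|\le1$ and $n\ge d$, one has $E\|\hat\Sigma_j-\Sigma_j\|^2\le Cd/n$ (Koltchinskii and Lounici, 2017). This proves the upper bound on $\mathcal R_\infty$.

For the lower bound, let $X(t_1)=\cdots=X(t_m)$. Compare the covariance $I/2$ with $(I+\theta uu^T)/2$, where $u$ is uniform on the sphere and $\theta^2=d/(2n)$. The two collections of curves are at $D_\infty$ distance $\theta/2$. By Lemma 5 with one time point, the chi-squared divergence is at most $\sum_{h\ge1}(\theta^2n/d)^h=1$. The total variation distance is therefore at most $1/2$, and Le Cam's two-point argument gives $\mathcal R_\infty\ge c\theta$. □

**Proof of Proposition 1.** Label the curves as in the proof of Theorem 1. For unit $x$ in the span of the first $k$ eigenvectors at $t_1$, Lemmas 1 and 2 give
$$
\Theta\{\hat Q_x(F<F_{(k)}-r)\}\le\eta/4+(\pi/4-\eta)+\eta/4=\pi/4-\eta/2 .
$$
Since $\sin^2(\pi/4-\eta/2)=(1-\sin\eta)/2$, the $k$th eigenvalue of $\hat M(\{F\ge F_{(k)}-r\})$ is at least $(1+\sin\eta)/2$. Using the last $d-k+1$ eigenvectors instead, the $k$th eigenvalue of $\hat M(\{F>F_{(k)}+r\})$ is at most $(1-\sin\eta)/2$. The first claim follows because $\hat M(B)$ is increasing in $B$.

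In Algorithm 1, the record $Y$ has density $\mathrm{tr}(K_y^*K_y)/d$. Thus $W1\{Y\in B\}$ has mean $\hat M(B)$, lies between $0$ and $dI$, and has second moment at most $dI$. By the matrix Bernstein inequality (Tropp, 2012), the average of $R$ copies deviates from its mean by at least $\varepsilon\le1$ in operator norm with probability at most $2d\exp\{-R\varepsilon^2/(4d)\}$. Take $\varepsilon=(\sin\eta)/2$ and a union bound over the $2d$ sets above. The Monte Carlo average is also increasing in $B$, so the same conclusion holds. □

**Proof of Theorem 4.** *Upper bound.* If $q\le2$, then $\rho\ge1/15$, and the bound follows from $D_1\le1$. If $q\ge3$, the definition of $q$ gives $n\ge100d^{2/3}\ge2q$, so Lemma 4 applies.

The fitted and true moments of degree at most $q$ differ by at most $\Delta=2\max_{|w|\le q}|\hat\mu_w-\mu_w|$. There are at most $qm^q$ words, and hence
$$
e^{0.3q}E\Delta\le\frac{2\sqrt2\,q\,e^{0.3q}(16md/n)^{q/2}}d\le\frac{3(100md/n)^{q/2}}d\le\frac3{\sqrt d}.
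$$
Now apply Lemma 3. We have $m/q\le10\rho$ and $d^{-1/2}\le\rho$, and $z\log(2+1/z)$ is increasing. The upper bound follows.

*Lower bound.* We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Put
$$
a=\log\{e+d/(mn)\},\qquad h_0=\lceil6\log d/a\rceil,\qquad b_0=b/4 .
$$
Let $\chi_1$ be uniform on $[0,b_0]^m$. By Carathéodory's theorem, there is a law $\chi_0$ on this cube that has at most $\binom{m+h_0}m$ atoms and the same moments up to total degree $h_0$.

Under prior $i\in\{0,1\}$, the frame is constant and Haar distributed, and observations are independent across time given the parameters. The first $d_1=\lfloor d/2\rfloor$ curves are $(1+\theta_k)/2$, with the $\theta_k$ drawn independently from $\chi_i$. The other curves are identically $1/2$.

To compare the two mixture laws, change the distribution of one $\theta_k$ at a time. Condition on the other $d_1-1$ pairs $(\theta_l,e_l)$. The scores along those directions have the same law before and after the change, and are independent of the remaining projections. After rescaling, those projections form the experiment of Lemma 5 in dimension $D=d-d_1+1\ge d/2$. The squared $L^2$ distance between the two likelihood ratios is thus at most
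$$
\sum_{h>h_0}\ \prod_{i=0}^{h-1}\frac{b_0^2(mn+2i)}{D+2i}. \tag{7}
$$

Every factor in (7) is at most $1/8$. For $i\le h_0$, it is also at most $\beta/8$, where $\beta=\min\{1,(mn+2h_0)/d\}$. For $d\ge d_0$,
$$
8/\beta\ge\max\big[8,\ \min\{4d/(mn),\,2d/h_0\}\big]\ge e^{a/2}.
$$
So (7) is at most $(8/7)e^{-a(h_0+1)/2}\le(8/7)d^{-3}$. Each change costs at most $d^{-3/2}$ in total variation, and the two mixture laws are within $d^{-1/2}$ of each other.

It remains to separate the parameters. Let $\mathcal A$ consist of the origin and the atoms of $\chi_0$, so that $|\mathcal A|\le2\{e(m+h_0)/m\}^m$. A $\|\cdot\|_2$-ball of radius $r$ has volume at most $(\sqrt{2\pi e}\,r)^m$. With $r=b_0m/\{100(m+h_0)\}$, it follows that
$$
\chi_1\{\theta:\mathrm{dist}(\theta,\mathcal A)\le r\}\le2(e\sqrt{2\pi e}/100)^m\le1/4 .
$$
The functional $\Phi(\Lambda)=d^{-1}\sum_k\mathrm{dist}(2\lambda_k-1,\mathcal A)$ is 2-Lipschitz for $D_1$. It vanishes under prior 0. Under prior 1, Hoeffding's inequality shows that it is at least $r/6$ with probability at least $1-e^{-d_1/8}$.

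Testing whether the estimated value of $\Phi$ exceeds $r/12$ now gives $\mathcal R_1\ge cr$ for $d\ge d_0$. Since $h_0\le8\log d/a$, this is the stated bound. □

**Proof of Proposition 2.** Let $T=\max_\sigma\sum_k|\langle\hat e_k,e_{\sigma(k)}\rangle|$. Take as reference the law under which the frame is Haar and the data are standard Gaussian and independent of it. The Kullback–Leibler divergence of the true joint law from this reference is at most $mnd$.

A standard Gaussian $d\times d$ matrix has polar decomposition $G=P|G|$, where $P$ is Haar and independent of $|G|$. Hence $E(G\mid P)=c_dP$, where $c_d$ is the mean of a uniformly chosen singular value. That singular value has second moment $d$ and fourth moment $d(2d+1)$, so Hölder's inequality gives $c_d^2\ge d/3$. For a matrix $A$ with unit columns, Jensen's inequality yields
$$
Ee^{z\,\mathrm{tr}(A^TP)}\le Ee^{z\,\mathrm{tr}(A^TG)/c_d}\le e^{3z^2/2}.
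$$
Given the data, $T$ is a maximum of $2^dd!$ such traces. The Donsker–Varadhan inequality therefore gives $zET\le mnd+d\log(2d)+3z^2/2$ for all $z>0$. Optimizing over $z$ proves the claim. □

**Proof of Corollary 1.** The fitted sequence is again within $2\hat\delta$ of $\Sigma$. Theorem 2 on $I_a$ gives a permutation $\sigma_a$ with $\|\hat\lambda_k-\lambda_{\sigma_a(k)}\|_{2,I_a}\le r_a$ for all $k$, where $r_a\le r$ and $\sum_ar_a^2\le2r^2$.

On the overlap of $I_a$ and $I_{a+1}$, the curves $\lambda_{\sigma_a(k)}$ and $\lambda_{\sigma_{a+1}(k)}$ are within $2r$. They are therefore within $\omega(2r)$ on the whole grid.

Let $f$ equal $\lambda_{\sigma_a(k)}$ on $I_a\setminus I_{a-1}$, with $I_0$ empty. Then $\|\hat\lambda_k-f\|_2\le\sqrt2\,r$. Telescoping over the windows gives $\|f-\lambda_{\sigma_1(k)}\|_2\le(J-1)\omega(2r)$. □

**Proof of Corollary 2.** Fix an open interval $I\subset[0,1]$ with $L|I|\le\pi/8$, and fix $\varepsilon>0$. The pairs $f,g\in\mathcal K$ with $\sup|f-g|\ge\varepsilon$ form a compact set, and each pair differs somewhere in $I$. Hence there are $m_0$ points of $I$ and an $\varepsilon'>0$ such that each pair differs by more than $2\varepsilon'$ at one of them. By equicontinuity, on a fine grid each pair differs by more than $\varepsilon'$ at one of the $m_0$ nearest grid points.

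Apply (3) at these $m_0$ times, with $\eta=\pi/8$ and $\min(n,d)$ subjects. By Theorem 4, the expected $D_1$ error at these times tends to zero. Replace each estimated vector by a member of $\mathcal K$ closest to it at these times, which at most doubles that error.

Two members of $\mathcal K$ at distance $z$ on these times are at distance at most $\varepsilon+\sqrt{m_0}\,z/\varepsilon'$ on the whole grid. The risk is thus at most $\varepsilon+o(1)$. Let $\varepsilon$ decrease to zero sufficiently slowly. □

## Appendix C: Ancillary lemmas

The first lemma uses the sine window from phase estimation (Bužek, Derka and Massar, 1999) and majority amplification of an operator, as in Marriott and Watrous (2005).

**Lemma 3.** *Consider two decompositions with curves in $[0,1]^m$ and lengths at most $\pi/4-\eta$. If their moments $\mu_w$ differ by at most $\Delta$ for all $|w|\le q$, where $q\ge1$, then*
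$$
D_1(\Lambda,\tilde\Lambda)\le C_\eta\frac mq\log\Big(2+\frac qm\Big)+e^{0.3q}\Delta .
$$

*Proof.* *Step 1: a trigonometric probe.* For $N\ge2$, let $\mathcal Y$ be the $N$ multiples of $2\pi/N$ on the circle $\mathbb R/2\pi\mathbb Z$, with counting measure. Put
$$
K(y,\lambda)=N^{-1/2}\sum_{a=1}^{N-1}c_ae^{ia(\lambda-y)},\qquad c_a=\sqrt{2/N}\,\sin(\pi a/N).
$$
Orthogonality of characters gives
$$
\sum_y|K(y,\lambda)|^2=1,\qquad\sum_y|K(y,\lambda)|^2\cos(\lambda-y)=\sum_{a=1}^{N-2}c_ac_{a+1}=\cos(\pi/N).
$$
Let $\bar y$ be a point of the arc $[0,1]$ nearest to $y$. For $\lambda\in[0,1]$, the distance $|\bar y-\lambda|$ is at most twice the circular distance from $y$ to $\lambda$. Hence $|\bar y-\lambda|^2\le2\pi^2\{1-\cos(\lambda-y)\}$.

Applying this in each coordinate, $E\|\bar Y-f\|_2^2\le100/N^2$ when $Y\sim H_f$ and $f\in[0,1]^m$. With $r=10/\{N\sin(\eta/2)\}$, we obtain
$$
H_f(\|\bar Y-f\|_2>r)\le\sin^2(\eta/2).
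$$

*Step 2: counting curves by a trace.* Let $F:[0,1]^m\to[0,1]$ be 1-Lipschitz for $\|\cdot\|_2$, and put $B_u=\{y:F(\bar y)>u\}$. By Lemma 1 and the ordinary min–max principle, $M(B_u)$ has

- at least $\#\{k:F(\lambda_k)>u+r\}$ eigenvalues that are $\ge(1+\sin\eta)/2$, and
- at least $\#\{k:F(\lambda_k)\le u-r\}$ eigenvalues that are $\le(1-\sin\eta)/2$.

Let $T=\lceil2\log N/\sin^2\eta\rceil$ and $\varphi(p)=\sum_{i>T/2}\binom Tip^i(1-p)^{T-i}$. This polynomial maps $[0,1]$ into itself. By Hoeffding's inequality, it is at least $1-1/N$ on the first group of eigenvalues and at most $1/N$ on the second. Integrating over $u$ gives
$$
\Big|\int_0^1\frac1d\,\mathrm{tr}\,\varphi\{M(B_u)\}\,du-\frac1d\sum_kF(\lambda_k)\Big|\le r+\frac1N. \tag{8}
$$
The same bound holds for the second decomposition.

*Step 3: expansion in moments.* For a power series $f=\sum_wf_wz_{w_1}\cdots z_{w_{|w|}}$ in $m$ noncommuting variables, put $[f]=\sum_w|f_w|2^{|w|}$. This norm is submultiplicative.

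Each factor $K(y_j,z_j)$ and its conjugate series have norm at most $e^{2N}$. Therefore $[M(B)]\le N^me^{4mN}\le e^{5mN}$ for every $B$. Since $I-M(B)=M(B^c)$, the matrix $\varphi\{M(B)\}$ is the value at $\Sigma$ of a series of norm at most $2^Te^{5mNT}\le e^{6mNT}$. The coefficients of this series do not depend on $\Sigma$.

All moments are bounded by one in absolute value. Splitting the series at degree $q$, the normalized traces for the two decompositions therefore differ by at most $e^{6mNT}(\Delta+2^{-q})$.

By the Birkhoff and Kantorovich–Rubinstein theorems, $D_1$ is the supremum of $d^{-1}\sum_k\{F(\lambda_k)-F(\tilde\lambda_k)\}$ over the functions $F$ of Step 2. Thus (8) gives
$$
D_1(\Lambda,\tilde\Lambda)\le2r+2/N+e^{6mNT}(\Delta+2^{-q}).
$$
If $q/m$ is below a constant depending on $\eta$, the lemma follows from $D_1\le1$. Otherwise take the largest $N$ with $mNT\le q/20$. Then $N\ge2$ and $N\ge c_\eta(q/m)/\log(2+q/m)$. Finally, $e^{0.3q}2^{-q}\le1/q$. □

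**Lemma 4.** *Under Assumption 2, if $|w|=h$ and $2h\le n\le d$, then*
$$
E(\hat\mu_w-\mu_w)^2\le2h\,(16d/n)^h/d^2 .
$$

*Proof.* Write $X_i(t_j)X_i(t_j)^T=\Sigma_j+\Xi_{ij}$ and expand the product. Then $\hat\mu_w-\mu_w$ is a sum of fewer than $2^h$ terms, one for each nonempty set of positions occupied by a $\Xi$. A term with $l$ such positions has the form
$$
H=\frac1{d\,n^{\underline l}}\sum_{i_1,\ldots,i_l\ \mathrm{distinct}}\mathrm{tr}(\Xi_{i_1j_1}G_1\cdots\Xi_{i_lj_l}G_l),
$$
where $n^{\underline l}=n(n-1)\cdots(n-l+1)$ and the $G_a$ are deterministic with $\|G_a\|\le1$.

In $EH^2$, two sequences of subjects contribute only if one is a permutation of the other. For a single subject, Wick's formula gives
$$
E\{(\Xi_{ij})_{ab}(\Xi_{ij'})_{a'b'}\}=\Gamma_{aa'}\Gamma_{bb'}+\Gamma_{ab'}\Gamma_{ba'},
$$
where $\Gamma=E\{X(t_j)X(t_{j'})^T\}$ has norm at most one.

Each trace has $2l$ index slots, two for each $\Xi$. The slots carry two perfect matchings: $\alpha_0$ pairs the slots of the same $\Xi$, and $\alpha$ pairs the slots joined by a $G_a$. Their union is a single cycle. By Wick's formula, $d^2n^{\underline l}EH^2$ is a sum over the $2^ll!$ bijections between the slots of the two traces that preserve $\alpha_0$.

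Such a bijection carries the second copy of $\alpha$ to a matching $\alpha'$. Its contribution is a product of traces of matrices of norm at most one, with one trace for each cycle of $\alpha\cup\alpha'$. It is therefore at most $d^{\,\mathrm{cyc}(\alpha\cup\alpha')}$ in absolute value.

Each $\alpha'$ arises from at most $2l$ bijections, because a bijection preserving both $\alpha_0$ and $\alpha$ is determined by the image of one slot. The sum of $d^{\,\mathrm{cyc}(\alpha\cup\alpha')}$ over all perfect matchings $\alpha'$ is the Wick expansion of the $l$th moment of a $\chi^2_d$ variable, namely $d(d+2)\cdots(d+2l-2)$. Consequently,
$$
EH^2\le\frac{2l\,(2d)^l}{d^2(n/2)^l}\le\frac{2h\,(4d/n)^h}{d^2}.
$$
Minkowski's inequality completes the proof. □

The last lemma is the standard second-moment calculation for a spiked covariance (see, for example, Onatski, Moreira and Hallin, 2013, for this testing problem), written for several times.

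**Lemma 5.** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$. Given $u$, observe $n$ vectors from $N(0,I+\theta_juu^T)$ for each $j\le m$, all independent, where $\theta\in[0,1)^m$. Let $L_\theta$ be the likelihood ratio of the marginal law with respect to $\theta=0$. Then*
$$
E_0(L_\theta L_{\theta'})=\sum_{\alpha\in\mathbb N_0^m}a_\alpha\theta^\alpha\theta'^\alpha,\qquad a_\alpha\ge0,\qquad\sum_{|\alpha|=h}a_\alpha\le\prod_{i=0}^{h-1}\frac{mn+2i}{D+2i}.
$$
*In particular, suppose that two priors on $[0,b_0]^m$, where $b_0<1$, have equal moments up to degree $h_0$. The squared $L^2$ distance between their mixed likelihood ratios is then at most (7).*

*Proof.* Let $u'$ be an independent copy of $u$. A Gaussian integral gives
$$
E_0(L_\theta L_{\theta'})=E\prod_{j=1}^m\big(1-\theta_j\theta_j'\langle u,u'\rangle^2\big)^{-n/2}.
$$
Write $(z)_h$ for the rising factorial, so that $E\langle u,u'\rangle^{2h}=(1/2)_h/(D/2)_h$. Expanding the product gives nonnegative coefficients, and those of total degree $h$ sum to
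$$
\frac{(mn/2)_h}{h!}\cdot\frac{(1/2)_h}{(D/2)_h}.
$$
The first claim follows from $(1/2)_h\le h!$.

For two priors, the squared distance is the sum over $\alpha$ of $a_\alpha$ times the squared difference of their $\alpha$th moments. That difference vanishes for $|\alpha|\le h_0$, and is at most $b_0^{|\alpha|}$ in absolute value otherwise. □
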